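# PREDICTING THE SEQUENTIAL UNCONSTRAINED MINIMIZATION TECHNIQUE WITHOUT PARAMETERS IS PSPACE-COMPLETE

Claude

*Autonomous unpublished manuscript*

The parameter-free technique of Fiacco and McCormick is studied on linear programs with rational data and a bounded feasible region. Approximating its $K$th iterate, with $K$ written in binary, is PSPACE-complete, although any prescribed point of the trajectory carrying the iterates can be approximated in polynomial time. The number of iterations needed to reach a given objective value can be estimated in polynomial time to within a fixed percentage plus one iteration. It is #P-hard to estimate within a polynomial additive error, and PSPACE-hard to find exactly.

---

THIS PAPER concerns the problem

$$(A):\quad \text{minimize } f(x)\quad\text{subject to}\quad g_i(x)\ge 0\qquad(i=1,\dots,m)$$

and two ways of solving it with the barrier $B(x)=\sum_i 1/g_i(x)$. In the Sequential Unconstrained Minimization Technique [2], the user supplies numbers $r_k$ decreasing to zero and finds the interior minimizers $x(r_k)$ of

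$$P(x,r)=f(x)+rB(x).$$

In the version without parameters [1], the user supplies only an interior point $x^0$. Then $x^{k+1}$ is the minimizer of

$$Q(x,x^k)=1/[f(x^k)-f(x)]+B(x)$$

among interior points with $f(x)<f(x^k)$.

Fiacco and McCormick proved that for convex programs the second procedure is an instance of the first:

$$x^{k+1}=x(r_k),\qquad r_k=[f(x^k)-f(x^{k+1})]^2 .$$

Thus the method chooses the parameters itself. The formula, however, gives $r_k$ only after the step has been taken. We ask whether the choice can be foreseen. *Can one tell which points of the trajectory will be visited, without running the method?*

For linear programs there are good reasons to expect so: (1) the iterates lie on a fixed curve, any point of which can be approximated in polynomial time; (2) a single number, $f(x^k)$, determines everything that follows; (3) the map from this number to the next preserves order and never increases distances; and (4) the successive decreases of $f$ are themselves monotone [1]. Nevertheless the prediction problem is complete for polynomial space. This remains true when the method starts at the origin and every coefficient is $0$, $\pm1$ or $\pm2$.

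Comparable theorems are known for the simplex method. Disser and Skutella [3] proved NP-hardness results for its path. Adler, Papadimitriou and Rubinstein [4] proved PSPACE-completeness for a specially designed pivoting rule, and Fearnley and Savani [5] did so for Dantzig's rule. But reference 4 also shows that the path problem is polynomial for the shadow vertex rule, which, like the present method, follows a parametric path. The exponential lower bounds for interior methods [6, 7] come from the shape of the trajectory and do not concern prediction. Eppstein's theorem [8] on iterated piecewise linear bijections uses maps that permute intervals, which (3) forbids.

Our closest source of technique is Kawamura's proof [9] that Lipschitz differential equations are PSPACE-complete. From it we take the storage of registers at separated scales of one real number, and the evaluation of quantifiers by contributions that later cancel. His right-hand side may be any polynomial-time Lipschitz function of time and state. Here the step must be a monotone function of the state alone, and must be produced by an explicit linear program.

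The next section states the main theorem and proves the upper bound. The two sections after it prove hardness. The number of iterations is then treated, and the last section returns to the comparison of $P$ and $Q$.

## THE PREDICTION THEOREM

LET $R$ be the feasible region, $R^0=\{x\mid g_i(x)>0\text{ for all }i\}$, and $v_0=\min_R f$. We impose three conditions.

C1. $f,g_1,\dots,g_m$ are affine with rational coefficients, and $f$ is not constant.

C2. $R$ is bounded.

C3. A rational point $x^0\in R^0$ is given.

NOTE. These imply the hypotheses of reference 1, and the sequence $\{x^k\}$ is infinite.

NOTE. All input numbers, including iteration indices and tolerances, are written in binary, and $\ell$ is the length of the input. A quantity is called *moderate* if it is at most $2^{p(\ell)}$ for a fixed polynomial $p$.

THEOREM 1. *For programs satisfying* C1–C3:

(a) *Given $K\ge1$ and $\epsilon>0$, both $x^K$ and $r_K$ can be computed within $\epsilon$ in polynomial space.*

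(b) *From a quantified Boolean sentence one can construct in polynomial time a program, one of its variables $y_*$, and an integer $K$, with the following property. For every $x^0\in R^0$ with $f(x^0)\ge\frac12(\min_Rf+\max_Rf)$, we have $0<y_*<0.1$ at all $x^k$, $k\ge1$, except that $y_*>0.9$ at $x^{K+1}$ if the sentence is true. It is PSPACE-hard to compute $x^K$ within $1/3$, to compute $r_K$ within a given tolerance, or to decide whether the sequence ever enters a given half-space.*

(c) *Computing $x^K$ within $1/3$ remains PSPACE-hard when $x^0=0$, all coefficients and constant terms lie in $\{0,\pm1,\pm2\}$, and each constraint involves at most three variables.*

It is convenient to measure progress by $t=-f(x)$. Put $t_k=-f(x^k)$ and $\bar t=-v_0$. Let $\xi(t)$ minimize $B$ on the slice $\{x\in R^0\mid -f(x)=t\}$, and let $\phi(t)=B(\xi(t))$, a convex function.

For any closed convex function $\psi$ on a bounded interval, and any $s$ to the left of the right endpoint, let $T_\psi(s)$ minimize $1/(t-s)+\psi(t)$ over $t>s$. Thus

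$$t=T_\psi(s)\iff t>s\ \text{ and }\ (t-s)^{-2}\in\partial\psi(t). \tag{1}$$

Write $T=T_\phi$ and $Q_s(x)=1/[-f(x)-s]+B(x)$. The minimizer of $Q_s$ is $\xi(T(s))$, so

$$t_{k+1}=T(t_k),\qquad x^{k+1}=\xi(t_{k+1}).$$

LEMMA 1. (i) *There is a moderate $\Gamma$ such that $\nabla^2B\succeq\Gamma^{-1}I$ on $R^0$ and $\|\xi(t)-\xi(t')\|\le\Gamma|t-t'|$.*

(ii) *If $s\le s'$, then $0\le T_\psi(s')-T_\psi(s)\le s'-s$.*

(iii) *For rational arguments, $\xi(t)$, $T(s)$ and $x(r)$ can be computed within $\epsilon$ in polynomial time.*

*Proof.* (i) We have $\nabla^2B=2\sum_i\nabla g_i\nabla g_i^{\mathsf T}/g_i^3$. By C2 the $\nabla g_i$ span the space and the $g_i$ are moderate on $R$. This gives the first bound.

Differentiating the optimality conditions shows that $\xi'(t)$ minimizes $z^{\mathsf T}\nabla^2B\,z$ subject to $-\nabla f\cdot z=1$. This is a weighted least squares problem. By the Cauchy–Binet formula [10], its solution is a convex combination of the solutions of the nonsingular square systems consisting of $-\nabla f\cdot z=1$ and some of the equations $\nabla g_i\cdot z=0$. Those solutions are moderate by Cramer's rule.

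(ii) Let $t=T_\psi(s)$ and $t'=T_\psi(s')$. If $t'<t$, then $(t'-s')^{-2}>(t-s)^{-2}$, contradicting (1) and the monotonicity of $\partial\psi$. If $t'>t$, monotonicity gives $t'-s'\le t-s$.

(iii) In each case, a segment from $x^0$ to a vertex that minimizes or maximizes $f$ contains a rational point of the domain at which the function to be minimized is moderate. On the sublevel set one unit above that value, the reciprocals of all denominators are moderate. Hence the function has a moderate Lipschitz constant there, and the set contains a ball (within the slice, for $\xi$) whose radius has a moderate reciprocal. The ellipsoid method [11] therefore approximates the minimum in polynomial time. Strong convexity, from (i), converts accuracy in value into accuracy in position.

The same choice of point shows that $\min Q_s$ is moderate whenever $1/(\bar t-s)$ is. Note also that $T(s)-s\ge1/\min Q_s$.

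*Proof of Theorem 1(a).* Starting from $\hat t_0=t_0$, compute multiples $\hat t_{k+1}$ of $\eta/2$ with

$$T(\hat t_k)-\eta\le\hat t_{k+1}\le T(\hat t_k). \tag{2}$$

Only the current value and the index need be stored. By Lemma 1(ii), $0\le t_k-\hat t_k\le k\eta$. For a suitable $\eta$ with $1/\eta$ moderate, $\xi(\hat t_K)$ and $(\hat t_{K+1}-\hat t_K)^2$ give the required approximations.

## RELATION BETWEEN THE Q FUNCTION AND STAIRCASES

BY A *staircase* we mean a finite sum

$$S(t)=w_0+\sum_j w_j\lfloor (t-a_j)/p_j\rfloor$$

with rational data, where $w_j\ge0$ and $p_j>0$ for $j\ge1$. It is nondecreasing, and may have exponentially many steps on a given interval. We show that its integral can be made to play the part of $\phi$.

Let $D(y)=\min(2y,2-2y)$, and let $J(\sigma)$ be the piecewise linear interpolant of $\sigma^2$ at the integers. We use Yarotsky's identity [12]: on $[0,1]$, the interpolant of $y^2$ at the multiples of $2^{-h}$ is $y-\sum_{j=1}^h4^{-j}D^j(y)$. Its relaxation by linear inequalities appears in reference 13. We need the following quantitative form.

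LEMMA 2. *Let $h\ge2$, $|\sigma|\le2^{h-2}$ and $y_0=\frac12+2^{-h}\sigma$. Suppose that*

$$y_j\ge0,\qquad 2y_{j-1}-y_j\ge0,\qquad 2-2y_{j-1}-y_j\ge0\qquad(j=1,\dots,h). \tag{3}$$

*Then $Z=4^{h-1}-\sum_{j=1}^h4^{h-j}y_j$ satisfies*

$$Z\ge J(\sigma)+|y_h-\operatorname{dist}(\sigma,2\mathbb Z)|,$$

*and $Z=J(\sigma)$ at the feasible point $y_j=D^j(y_0)$.*

*Proof.* The last assertion is Yarotsky's identity, rescaled. Also $D^h(y_0)=\operatorname{dist}(2^hy_0,2\mathbb Z)=\operatorname{dist}(\sigma,2\mathbb Z)$.

Put $\Delta_j=D^j(y_0)-y_j$, so that $\Delta_0=0$. Since $y_j\le D(y_{j-1})$ and $D$ is 2-Lipschitz, $\Delta_j\ge-2|\Delta_{j-1}|$. Whatever the sign of $\Delta_j$, it follows that $\Delta_j\ge|\Delta_j|-4|\Delta_{j-1}|$. Multiplying by $4^{h-j}$ and summing gives $Z-J(\sigma)\ge|\Delta_h|$.

LEMMA 3. *Let a staircase $S$ and rationals $U\ge2$, $\delta>0$, $0<\epsilon<1$ be given, and put $\psi(t)=\int_0^tS$ on $[-3U,U]$. One can construct in polynomial time a program satisfying* C1 *and* C2*, in variables $(t,y)$ with $f=-t$, and a component $y_*$ of $y$, such that:*

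(i) *On $R$, $t$ ranges over $[-3U,U]$ and the components of $y$ lie in $[0,1]$. The point $(t,\bar y)$, where $\bar y=(\frac14,\dots,\frac14)$, is in $R^0$ for $-3U<t<U$.*

(ii) *$|T(s)-T_\psi(s)|\le\epsilon$ for $-3U<s<U$.*

(iii) *At every point $\xi(t)$, $|y_*-\operatorname{dist}(t/\delta,2\mathbb Z)|\le\epsilon$.*

*Proof.* Let $\gamma\in(0,1)$ be a small rational and $\eta=\gamma^2$. The letter $C$ denotes moderate numbers independent of $\gamma$.

For each term of $S$ introduce a block of variables satisfying (3), with $\sigma_j=(t-a_j)/p_j$ and with $h$ large enough for the whole range of $t$. Introduce one more block with $\sigma=t/\delta$, and let $y_*$ be its last variable. Denote the corresponding functions of Lemma 2 by $Z_j$ and $Z_*$, and set

$$z(t,y)=w_0t+\sum_j\tfrac12w_jp_j(Z_j-\sigma_j)+\gamma Z_* .$$

Since $J'(\sigma)=2\lfloor\sigma\rfloor+1$, the minimum of $z$ over $y$ is

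$$z_0(t)=\text{const}+\psi(t)+\gamma J(t/\delta).$$

Moreover $z-z_0\ge\gamma|y_*-\operatorname{dist}(t/\delta,2\mathbb Z)|$ and $|z|\le C$.

The constraints of the program are the inequalities (3) and the bounds $t+3U\ge0$ and $U-t\ge0$, all multiplied by $\eta^{-2}$, together with

$$\eta(1-\eta z)\ge0.$$

The last constraint is redundant for small $\eta$. At $\bar y$ every left side in (3) is at least $\frac14$. This proves (i).

The bounds on $t$ contribute $W(t)=\eta^2/(t+3U)+\eta^2/(U-t)$ to $B$. The redundant constraint contributes

$$\frac1\eta+z+\frac{\eta z^2}{1-\eta z}.$$

Hence $B-1/\eta-W\ge z$ throughout $R^0$. Now take the $y$ that minimizes $z$, and move it the fraction $\eta$ of the way to $\bar y$. Each inequality (3) then contributes at most $4\eta$, so $B-1/\eta-W\le z_0+C\eta$ at that point.

Consequently $z-z_0\le C\eta$ at $\xi(t)$, which gives (iii) with error $C\gamma$. Also

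$$|\phi(t)-\psi(t)-W(t)-\text{const}|\le C\gamma. \tag{4}$$

Assertion (ii) is trivial if $U-s\le\epsilon$. Otherwise put $q(t)=1/(t-s)+\psi(t)$ and $t^*=T_\psi(s)$. Either $t^*=U$, or (1) bounds $(t^*-s)^{-2}$ by $\max|S|$. In both cases $t^*-s\ge1/C$. For small $\eta$, the point $t'=t^*-\eta$ therefore has $q(t')\le q(t^*)+C\eta$ and $W(t')\le2\eta$.

Comparing $T(s)$ with $t'$ by (4) gives $q(T(s))\le q(t^*)+C\gamma$. Since $q$ is strongly convex with modulus $2/(4U)^3$, we obtain $|T(s)-t^*|^2\le C\gamma$. Thus some $\gamma$ with $1/\gamma$ moderate meets all the requirements.

## EVALUATION OF A QUANTIFIED SENTENCE

CALL $F:\mathbb Z\to\mathbb Z$ a *floor sum* if it is an integer constant plus an integer combination of terms $\lfloor(X-a)/p\rfloor$, with integers $a$ and $p>0$. The coefficients may have either sign. Binary digits of $X$ are floor sums. So is the indicator of the class $X\equiv a\pmod p$, which equals

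$$\lfloor(X-a)/p\rfloor-\lfloor(X-a-1)/p\rfloor .$$

LEMMA 4. *From a quantified Boolean sentence one can construct in polynomial time a multiple $M$ of $4$, an integer $K\ge5$, and floor sums $F_1,\dots,F_d$ of period $M$ whose denominators divide $M$, with the following property. Suppose that $X_0(k)=k$ and that, for $1\le i\le d$ and $1\le k\le K$,*

$$X_i(0)=0,\qquad X_i(k)\equiv X_i(k-1)+F_i(X_{i-1}(k))\pmod M. \tag{5}$$

*Then $X_d(k)\equiv0\pmod M$ for $k<K$, and $X_d(K)$ is congruent to the truth value, $0$ or $1$, of the sentence.*

*Proof.* We may assume that the sentence is in prenex form with three literals per clause; this problem is PSPACE-complete [14]. The usual reduction to subset sum converts it to the form

$$\mathsf Q_\nu b_\nu\cdots\mathsf Q_1b_1:\quad \sum_jc_jb_j=c,\qquad b_j\in\{0,1\}. \tag{6}$$

Indeed, a clause holds exactly when its number of true literals plus two new, innermost existential bits can equal 3. These equations are combined with weights $1,4,16,\dots$. Doubling the result, adding one more innermost existential bit on the left and adding 1 on the right ensures $c\ne0$. We may take $\nu\ge2$.

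Let $q>|c|+\sum|c_j|$ be odd, and put

$$M=4^\nu q,\qquad d=\nu+2,\qquad K=(4^\nu-1)/3 .$$

Choose $E$ with $E\equiv0\pmod{4^\nu}$ and $E\equiv1\pmod q$. Let $k_1,k_2,\dots$ be the base-4 digits of $k$, lowest first. Put $b_j(k)=k_j\bmod2$ and $\Sigma(k)=\sum_jc_jb_j(k)$.

Call $k$ a *$j$-pulse* if $k_1=\dots=k_j=1$; every $k$ is a 0-pulse. Let $\pi_j$ vanish except at $j$-pulses. At a $j$-pulse with $j<\nu$, let $\pi_j(k)=1$ if $k_{j+1}\in\{0,1\}$ and $\pi_j(k)=-1$ otherwise. At a $\nu$-pulse let $\pi_\nu(k)=1$. These functions, and $\Sigma$, extend to $\mathbb Z$ with period $4^\nu$.

Let $\chi_0$ be the indicator of $c$ modulo $q$. For $j\ge1$, let $\chi_j$ be the indicator modulo $q$ of $\{2\}$ if $\mathsf Q_j$ is universal, and of $\{1,2\}$ if it is existential. By the Chinese remainder theorem, $\pi_j\chi_j$ is a signed sum of at most eight indicators of residue classes. Hence the following are floor sums of the required kind:

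$$\begin{aligned}F_1(X)&=1-E+E[\Sigma(X)-\Sigma(X-1)],\\ F_{j+2}&=1-E+E\,\pi_j\chi_j\qquad(0\le j<\nu),\\ F_{\nu+2}&=\pi_\nu\chi_\nu .\end{aligned}$$

Every register but the last satisfies $X_i(k)\equiv k\pmod{4^\nu}$. It therefore carries the time modulo $4^\nu$ and its data modulo $q$.

Let $V_j(b_{j+1},\dots,b_\nu)$ be the truth value of the part of (6) that follows the quantifier on $b_{j+1}$, so that $V_\nu$ is the value of the whole sentence. We claim that at every $j$-pulse $k$,

$$\chi_j(X_{j+1}(k))=V_j(b_{j+1}(k),\dots,b_\nu(k)).$$

For $j=0$ this holds because $X_1(k)\equiv\Sigma(k)\pmod q$.

Assume the claim for some $j<\nu$. Modulo $q$, $X_{j+2}(k)$ is then the sum of $\pi_jV_j$ over the times $1,\dots,k$. Time 0 may be included, since it is a $j$-pulse only for $j=0$, and $V_0(0,\dots,0)=0$. Each aligned block of $4^{j+1}$ times contains four $j$-pulses, which contribute in turn

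$$V_j(0,\cdot),\quad V_j(1,\cdot),\quad -V_j(0,\cdot),\quad -V_j(1,\cdot).$$

Completed blocks thus contribute nothing. The second of these pulses is the only $(j+1)$-pulse of the block, and at that time the sum is $V_j(0,\cdot)+V_j(1,\cdot)$. This proves the claim for $j+1$. Since $K$ is the first $\nu$-pulse, the lemma follows.

We now store all the registers in the single number $t$. There are two obstacles. The $F_i$ oscillate, whereas a staircase is monotone; and by (1) the step is the inverse square root of the staircase. We arrange that the unwanted terms from both sources are multiples of $M$ in every register.

LEMMA 5. *Let $U=K+\frac12$. One can construct in polynomial time a staircase $S$ and a number $\delta$, with $1/\delta$ a multiple of $4$, having the following property. For $\psi=\int_0^tS$ on $[-3U,U]$, there are numbers $\tau_0=0,\tau_1,\dots,\tau_K$ such that:*

(i) *$T_\psi(s)=0$ for $s\le-2$, and $T_\psi(\tau_K)=U$.*

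(ii) *$|T_\psi(\tau_{k-1})-\tau_k|\le\delta/(50K)$ for $1\le k\le K$.*

(iii) *$|\tau_k-k|<\frac14$, and $\tau_k/\delta$ is an integer congruent to $X_d(k)$ modulo $M$.*

*Proof.* Form $H_i$ from $-F_i$ by replacing every coefficient with its least nonnegative residue modulo $M^{2d+1}$. Then $H_i$ is nondecreasing and $H_i\equiv-F_i\pmod M$. Because $F_i$ is periodic and its denominators divide $M$,

$$H_i(X+M)=H_i(X)+M\lambda_i,\qquad\text{with }\lambda_i\in M^{2d}\mathbb Z. \tag{7}$$

Hence the numbers $\Lambda_j=\sum_{i=j+1}^d\lambda_iM^{1-2i}$ are integers. Choose a moderate $C\ge1$ with $|H_i(X)|\le C(1+|X|)$ and $|\Lambda_j|\le C$. Put $A=4^{d+1}CK$, and let $\mu$ be the largest power of $1/M$ with

$$100\,K\,M^{d^2}(4A)^{d+1}\mu\le1. \tag{8}$$

Define $\delta_i=\mu^iM^{-i^2}$, $\delta=\delta_d$, and

$$\zeta(t)=\sum_{i=1}^d\delta_iH_i\big(\lfloor t/\delta_{i-1}+\tfrac12\rfloor\big),\qquad S(t)=1+2\zeta(t)+2\lfloor t/(3U)\rfloor .$$

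The nested floors collapse, so $S$ is a staircase. On $[-3U,U]$ we have $|\zeta|\le dC(2+3U)\mu\le\frac18$. Thus $S<0$ on $[-3U,0)$, while $S=1+2\zeta\in[\frac34,\frac54]$ on $[0,U]$. By (1), $T_\psi(s)=0$ for $s\le-2$.

We construct $\tau_k=\sum_{i=0}^du_i(k)\mu^i$ by a recursion that does not involve $\mu$. Write $X_i(k)=M^{i^2}u_i(k)$. Set $u_0(k)=k$ and $u_i(0)=0$. For $k\ge1$ and $1\le i\le d$, set

$$\zeta_i(k)=M^{-i^2}H_i(X_{i-1}(k))+\Lambda_iu_{i-1}(k),\qquad u_i(k)=u_i(k-1)+\beta_i(k).$$

Here $\beta_i$ is the coefficient of $\mu^i$ in the power series $(1+2\sum_{j=1}^d\zeta_j\mu^j)^{-1/2}$, that is,

$$\beta_i=-\zeta_i+\sum_{l\ge2}\left(-\tfrac12\right)^l\binom{2l}{l}\sum_{j_1+\dots+j_l=i}\zeta_{j_1}\cdots\zeta_{j_l}, \tag{9}$$

with $\zeta_j=0$ for $j>d$. Since $\beta_i$ depends only on $\zeta_1,\dots,\zeta_i$, the definition proceeds by induction on $i$.

We first check, by the same induction, that the $X_i$ are integers satisfying (5). If $X_{j-1}$ is an integer, then

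$$M^{j^2}\zeta_j=H_j(X_{j-1})+\Lambda_jM^{2j-1}X_{j-1}$$

is an integer congruent to $-F_j(X_{j-1})$ modulo $M$. In (9) we have $i^2-\sum j_a^2\ge l(l-1)$. After multiplication by $M^{i^2}$, each term with $l\ge2$ is therefore an integer multiple of $M^{l(l-1)}2^{-l}$. It is then a multiple of $M$, since $4$ divides $M$. Hence $M^{i^2}\beta_i\equiv F_i(X_{i-1})\pmod M$, as required.

Next we bound the coefficients. The definition gives $|\zeta_j|\le2C(1+|u_{j-1}|)$, so $|\zeta_1|\le A$. Suppose that $|\zeta_j|\le A^j$ for $j\le i$. Formula (9) has at most $2^{i-1}$ terms, with coefficients at most $2^i$ in absolute value. Thus

$$|\beta_i|\le(4A)^i,\qquad |u_i|\le K(4A)^i, \tag{10}$$

and for $i<d$ it follows that $|\zeta_{i+1}|\le4CK(4A)^i\le A^{i+1}$. So (10) holds for all $i\le d$, and the bound on $\beta_i$ holds for $i>d$ as well.

Now write

$$\tau_k/\delta_{i-1}=\sum_{j\le i-2}X_j\,\delta_j/\delta_{i-1}+X_{i-1}+\sum_{j\ge i}u_j\mu^j/\delta_{i-1}.$$

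The first sum is a multiple of $M$. By (8) and (10), the last is at most $2KM^{d^2}(4A)^d\mu<\frac14$ in absolute value. The cases $i=1$ and $i=d+1$ give (iii). Since $U-\tau_K<\frac34$ and $S\le\frac54$, we also get $T_\psi(\tau_K)=U$, completing (i).

The same decomposition shows that $\zeta$ is constant near $\tau_k$. By (7), for $k\ge1$,

$$\zeta(\tau_k)=\sum_{i=1}^d\Big[\delta_iH_i(X_{i-1})+\lambda_iM^{1-2i}\sum_{j\le i-2}u_j\mu^{j+1}\Big]=\sum_{j=1}^d\zeta_j(k)\mu^j .$$

Therefore $\psi'(\tau_k)^{-1/2}=1+\sum_{i\ge1}\beta_i(k)\mu^i$, whereas $\tau_k-\tau_{k-1}$ is this series truncated after $i=d$. The two differ by at most

$$2(4A\mu)^{d+1}\le\delta/(50K).$$

By (1), $T_\psi$ maps $\tau_k-\psi'(\tau_k)^{-1/2}$ to $\tau_k$. Assertion (ii) now follows from Lemma 1(ii).

*Proof of Theorem 1(b).* Apply Lemma 3 to $S$, $U$ and $\delta$, with $\epsilon=\delta/[100(K+2)]$. The condition on $x^0$ says that $t_0\le-U\le-2$, so $|t_1|\le\epsilon$. By Lemmas 1(ii), 3(ii) and 5(ii),

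$$|t_{k+1}-\tau_k|\le|t_k-\tau_{k-1}|+\epsilon+\delta/(50K).$$

One further step uses $T_\psi(\tau_K)=U$, and after it the $t_k$ continue to increase toward $U$. Hence

$$|t_{k+1}-\tau_k|\le0.03\,\delta\quad(0\le k\le K),\qquad |t_k-U|\le0.03\,\delta\quad(k\ge K+2). \tag{11}$$

The number $U/\delta$ is an even integer. By Lemmas 4 and 5(iii), so is every $\tau_k/\delta$, except that $\tau_K/\delta$ is odd when the sentence is true. Lemma 3(iii) now gives the stated values of $y_*$.

Starting at $(-U,\bar y)$, we obtain the hardness of computing an iterate and of deciding entry into $\{y_*\ge\frac12\}$. Finally, $x(r)$ minimizes $f/r+B$, so Lemma 1(i) gives

$$\|x(r)-x(r')\|\le\Gamma\|\nabla f\|\,|1/r-1/r'| .$$

Here $r_K\ge\frac19$ by (11). Polynomially many digits of $r_K$ would therefore yield $x^{K+1}$ within $0.1$ in polynomial time.

The program just constructed has coefficients of very different sizes. They can be removed.

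LEMMA 6. *Let a program satisfying* C1–C3*, an integer $K$, a tolerance $\epsilon$, and a rational $\kappa$ with $0<\kappa\le\bar t-t_K$ be given. One can construct in polynomial time a program of the form in Theorem 1(c), whose variables include $x$, such that the $x$-components of its first $K$ iterates are within $\epsilon$ of $x^1,\dots,x^K$.*

*Proof.* Put $g_0=f(x^0)-f$. Multiplying $f$ and all the $g_i$ by one positive integer changes no iterate, so we may assume that $g_0,\dots,g_m$ have integer coefficients.

Introduce a variable $w_0$ with constraints $1+w_0\ge0$ and $2-w_0\ge0$, and define its residual as $e_0=(2w_0-1)/3$. These constraints contribute $\frac43/(1-e_0^2)$ to the barrier. When $e_0=0$, $2w_0$ is the constant 1.

Each $g_i$ can be computed from $x$ and $w_0$ by polynomially many instructions $w=u\pm v$, where $u=v$ is allowed. Append $L$ doublings to each computation, and for $i\ge1$ a subtraction of 1. Call the results $G_0,\dots,G_m$. Replace every instruction by the two constraints $1\pm e\ge0$, where $e=w-(u\pm v)$ is its residual. These contribute $2/(1-e^2)$.

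The new program minimizes $-G_0$ subject to all these constraints and $1+G_i\ge0$ for $i\ge1$. It has the required form, its feasible region is bounded, and the origin is interior.

The vector $x$ and the vector $e$ of residuals are affine coordinates, in which

$$2^{-L}G_0=g_0(x)+p_0\cdot e,\qquad 2^{-L}(1+G_i)=g_i(x)+p_i\cdot e .$$

The residual of the $j$th appended doubling enters with coefficient $2^{-j}$. So $\|p_i\|\le C$, where $C$ now denotes moderate numbers independent of $L$.

Measure progress by $\tilde t=t_0+2^{-L}G_0$, which equals $t_0$ at the origin. Up to a positive factor and an additive constant, the new $Q$ function at level $s$ is

$$\frac1{-f(x)-s+p_0\cdot e}+\sum_{i\ge1}\frac1{g_i(x)+p_i\cdot e}+2^L\Omega(e),$$

where $\Omega(0)=0$ and $\Omega(e)\ge\|e\|^2$.

Let $s\le\bar t-\kappa/2$. Taking $e=0$ shows that the minimum is at most $\min Q_s\le C$. At the minimizer $(x,e)$, therefore, $\|e\|^2\le C2^{-L}$ and all displayed denominators are at least $1/C$. Dropping $e$ changes them by a relative amount at most $C2^{-L/2}$. For large $L$ this gives

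$$Q_s(x)\le\min Q_s+C2^{-L/2}.$$

By strong convexity, $x$ is within $C2^{-L/4}$ of $\xi(T(s))$, and the new progress is within $C2^{-L/4}$ of $T(s)$.

Choose a polynomially bounded $L$ that makes $KC2^{-L/4}$ small compared with $\kappa$ and $\epsilon/\Gamma$. Induction with Lemma 1(ii) gives $|\tilde t_k-t_k|\le kC2^{-L/4}$ for $k\le K$, and in particular keeps $\tilde t_k\le\bar t-\kappa/2$. Lemma 1(i) completes the proof.

*Proof of Theorem 1(c).* Apply Lemma 6 to the program of part (b), started at $(-U,\bar y)$, with $K+1$ iterates and $\epsilon=0.05$. By (11) we may take $\kappa=\frac15$.

## THE NUMBER OF ITERATIONS

GIVEN a rational $\theta$ with $v_0<\theta<f(x^0)$, let $N$ be the least $k$ with $f(x^k)\le\theta$. The difficulty of finding $N$ depends on the accuracy demanded. Hardness in this section refers to polynomial-time Turing reductions.

THEOREM 2. *For programs satisfying* C1–C3:

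(a) *For $0<\epsilon<1$, a number within $1+\epsilon N$ of $N$ can be found in time polynomial in $\ell$ and $1/\epsilon$.*

(b) *For a certain polynomial $p_0$, a number within $p_0(\ell)$ of $N$ can be found in polynomial time with a #P oracle. For every polynomial $p$, finding a number within $p(\ell)$ of $N$ is #P-hard.*

(c) *Suppose that the input includes an $\epsilon>0$ such that $|f(x^k)-\theta|\ge\epsilon$ for all $k$. Then $N$ can be found exactly in polynomial space, and finding it is PSPACE-hard.*

*Proof.* Put $u=-\theta$. Consider any orbit $t_{k+1}=T_\psi(t_k)$ with $t_{N-1}<u\le t_N$, and write

$$\alpha_k=t_{k+1}-t_k,\qquad \rho=\sqrt{\max(\psi',0)},\qquad I=\int_{t_0}^u\rho .$$

By (1), $\rho\le1/\alpha_k$ on $(t_k,t_{k+1})$, and $\rho\ge1/\alpha_{k-1}$ there if $k\ge1$. The integral over that interval is thus at most 1, and for $k\ge1$ at least $\alpha_k/\alpha_{k-1}\ge1-\ln(\alpha_{k-1}/\alpha_k)$. Summing gives

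$$0\le N-I\le2+\ln(\alpha_0/\alpha_{N-2}), \tag{12}$$

where the logarithm is omitted if $N=1$.

For $\psi=\phi$, the quantities $\alpha_0$, $1/\alpha_{N-2}$, $\rho(u)$ and $N$ are all moderate, by the remark after Lemma 1. Hence $N-I\le p_1(\ell)$ for a polynomial $p_1$. On $[t_0,u]$, $\rho$ is nondecreasing. It can be evaluated to any tolerance in polynomial time from the identity $\nabla B(\xi(t))=-\phi'(t)\nabla f$.

(a) Put $n_0=\lceil2p_1(\ell)/\epsilon\rceil$. Run (2) for $n_0+1$ steps, with $(n_0+1)\eta\le T(u)-u$. The computed sequence cannot reach $u$ before step $N$. If $N\le n_0$, it reaches $u$ by step $N+1$, because $t_{N+1}\ge T(u)$. So either we find $N$ within 1, or we learn that $N>n_0$, in which case $N-I\le\epsilon N/2$.

In the latter case use the nodes

$$u-(u-t_0)(1+\epsilon/2)^{-j}\qquad(j=0,1,2,\dots).$$

Consecutive intervals have lengths in the ratio $1+\epsilon/2$, and $\rho$ is nondecreasing. After a number of nodes polynomial in $\ell$ and $1/\epsilon$, the lower Riemann sum is therefore at least $(I-\frac12)/(1+\epsilon/2)$. Evaluating it within $\frac12$ gives the estimate.

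(b) A Riemann sum over a moderate number of equal intervals gives $I$ within 1. After rounding, it is a known multiple of a sum of exponentially many nonnegative integers, each computable in polynomial time. Such a sum is a #P function, as in Friedman's treatment of integration [15]. This proves the first assertion.

For hardness we count the independent sets of a graph, a #P-complete problem [16], using the encoding by primes of reference 14. Assign the $j$th prime $q_j$ to vertex $j$, and put $\Pi=\prod_jq_j$. Let $V(k)$ be the number of vertices with $k\not\equiv0,1\pmod{q_j}$, plus the number of edges $ij$ with $k\equiv1\pmod{q_iq_j}$.

This is a floor sum with values in $\{0,\dots,b\}$, where $b$ is the number of vertices plus the number of edges. Its zeros in $[0,\Pi)$ correspond to the independent sets. By Vandermonde inversion, their number is determined by the power sums $\sum_{0\le k<\Pi}V(k)^l$, $0\le l\le b$. These sums are less than $M=\Pi b^b+1$.

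Replace the coefficients of $V$ by their least nonnegative residues modulo $M$, obtaining $H$. It suffices to find the integers

$$m_l=\sum_{0\le k<\Pi}H(k)^l\qquad(l\le b),$$

since they are congruent to those power sums. Let $C\ge1$ be a moderate bound for $|H|$ on $[0,\Pi+2]$, and put $\mu=[16\Pi(4C)^{b+1}]^{-1}$. Then

$$I_0=\int_0^\Pi\sqrt{1+2\mu H(\lfloor t\rfloor)}\,dt=\sum_{l\ge0}\binom{1/2}{l}2^l\,m_l\,\mu^l .$$

The factor $\binom{1/2}{l}2^l$ has absolute value between $2^{-l}$ and $2^l$, and $|m_l|\le\Pi C^l$. Hence an approximation of $I_0$ within $\mu^{b+1}$ determines $m_0,\dots,m_b$ in turn: subtract the known terms, divide, and round.

Take

$$S(t)=\omega^2[1+2\mu H(\lfloor t\rfloor)],\qquad U=\Pi+2,\qquad t_0=0,\qquad u=\Pi,$$

with $\omega\ge4$. Until just past $u$, the steps of $T_\psi$ lie between $1/(2\omega)$ and $2/\omega$. By (12), its iteration count is within 4 of $\omega I_0$. Apply Lemma 3 with a tolerance so small that the true orbit stays within $1/(4\omega)$ of the orbit of $T_\psi$ for $2\omega\Pi+2$ steps. Then $|N-\omega I_0|\le5$.

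The length $\ell$ of this program is polynomial in $b$ and $\log\omega$. We can therefore choose $\omega$, of polynomial length, with $[p(\ell)+5]/\omega\le\mu^{b+1}$. An estimate of $N$ within $p(\ell)$ then gives the number of independent sets.

(c) Since $N$ is moderate, (2) with a small enough $\eta$ finds it in polynomial space.

For hardness use the program of Theorem 1(b), and let $u$ range over the odd multiples of $\delta/2$ in $(0,U)$. By (11), the separation hypothesis holds with $\epsilon=\delta/4$, and $N\le K+1$ exactly when $\tau_K>u$. Bisection on $u$ determines the integer $\tau_K/\delta$, whose parity is the truth value of the sentence.

## CONSEQUENCES FOR THE CHOICE BETWEEN P AND Q

REFERENCE 1 offers the absence of parameters as a possible advantage of the $Q$ function, and leaves its computational comparison with $P$ open. The theorems give one sharp difference. With $P$, the user names $r_K$ and can obtain $x(r_K)$ in polynomial time without the earlier minimizations. With $Q$, the iterates lie on the same curve, but unless PSPACE collapses to polynomial time, no extrapolation can supply $x^K$ in polynomial time on all linear programs. This does not restrict extrapolation to the optimum itself.

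The form of the barrier matters. Suppose that $Q$ is replaced by

$$-\ln[f(x^k)-f(x)]-\sum_i\ln g_i(x),$$

as in Huard's method of centers [17]. The duality gap at the new point is then $m[f(x^k)-f(x^{k+1})]$, so $f(x^k)-v_0$ shrinks at each step by at least the factor $m/(m+1)$. Lemma 1 holds with the same proof, and after polynomially many steps the remaining movement is below any given tolerance. Under C1–C3, every iterate of that method can thus be approximated in polynomial time. It is the combination of the reciprocal barrier with self-selected parameters that produces the hardness.

These are worst-case results. The programs constructed here take exponentially many iterations, their dimension grows with the input, and the minimizations are taken to be exact. Whether the iterates can be predicted in polynomial time when the number of variables is fixed is not settled by our argument.
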